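# Learning what to eliminate: The cost of an unknown olfactory code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silent receptors rule out odorants only for a decoder that knows which receptors each odorant binds. We ask how many exposures per odorant are needed to learn this from unlabeled mixtures. We treat noiseless binary receptors with a sparse random sensing matrix. Mixtures contain on average $K=N_L^\theta$ independently chosen odorants out of $N_L\to\infty$, there are of order $K\ln N_L$ receptors, and a constant fraction of them is silent. Below a critical number of receptors, an odorant that binds a typical number $u$ of them has a sharp learning threshold. It equals $2u\ln K$ times the number of false alarms per true detection that elimination would make for that odorant with the matrix known, and it grows as a power of $N_L$. Above the critical number, the cost of learning any fixed fraction of the odorants, short of all, drops to order $\ln N_L$, the same order as with labeled mixtures. The exponent is discontinuous at the transition. These are limits on information, and our learners do not run in polynomial time.

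## I. Introduction

An animal meets most odorants inside mixtures, and senses them through far fewer receptor types than there are odorants. Singh, Tchernookov and Balasubramanian [1] showed that such mixtures can be decoded by discarding every odorant that binds a silent receptor. For binary responses this is a classical rule of group testing [2]. In that field the number of tests needed for approximate recovery is known [3], as is the abrupt failure of recovery below that number [4–6]. These results assume that the sensing matrix is known. Ref. [1] notes that a brain would have to learn it, and turns instead to classifiers trained on labeled odors.

Learning without labels has been modeled for linear olfactory receptors [7]. For binary receptors it amounts to learning an OR network with hidden causes. Provable methods exist for restricted or known wiring [8–10], and for random networks with fewer causes than outputs, given polynomially many samples [11]. Tensor methods also recover symmetric Boolean factorizations of full column rank [12], and randomly perturbed set systems from their intersection sizes [13]. To our knowledge, no previous work determines the number of samples required when causes greatly outnumber outputs, as they do in olfaction.

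Here we ask how much unlabeled experience is needed to learn what to eliminate. In the binary model of Ref. [1], in the limit specified below, the answer depends on whether one response has enough entropy to specify one mixture. If it does not, we find the learning threshold including its leading constant. The threshold is set by the false alarms of the elimination decoder, and no learner can improve on it. If it does, logarithmically many exposures per odorant are necessary and sufficient to learn most odorants. Proofs are in the Supplementary Information (SI).

## II. Results

### A. Learning from unlabeled mixtures

There are $n=N_L$ odorants and $m=N_R$ receptors. Each entry of the sensing matrix $S$ is 1 independently with probability $s$. The *signature* $A_j$ of odorant $j$ is the set of receptors it binds. A mixture $X$ contains each odorant independently with probability $\alpha=K/n$, and activates the receptors
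$$R(X)=\bigcup_{j\in X}A_j .$$

We fix $0<\theta<1$, $\lambda>0$ and $\mu>0$, and let $n\to\infty$ with
$$K=\lceil n^\theta\rceil,\qquad s=\lambda/K,\qquad m=\lceil\mu K\ln(n/K)\rceil. \tag{1}$$
In this limit a receptor is silent with probability $q=e^{-\lambda}$ and active with probability $p=1-q$. Its entropy is $h=-p\ln p-q\ln q$. Signatures have mean size $d=sm$, which is of order $\ln n$.

A *learner* knows $n,m,K,s$ and sees the responses $R_1,\dots,R_T$ to $T$ independent mixtures. It sees neither the mixtures nor $S$. It returns a list of at most $n$ receptor sets, and it *learns* odorant $j$ if $A_j$ appears exactly on the list. We measure experience by the mean number of exposures to each odorant,
$$E=\alpha T .$$
"With high probability" (w.h.p.) means with probability tending to 1 over $S$ and the mixtures.

A mixture has entropy about $K\ln(n/K)$, and a response has entropy at most about $mh$. These agree at $\mu h=1$, that is, at
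$$N_R^*=K\ln(N_L/K)/h. \tag{2}$$

### B. Learning with few receptors

Elimination reports an odorant whenever its whole signature is active. For a signature of typical size $u$, this happens by accident with probability about $p^u$. There are thus about $p^u/\alpha$ false alarms for each true detection.

**Theorem 1.** *Assume (1) with $\mu h<1$. Let $u=(1+o(1))d$ be an integer, fix $0<\epsilon<1$, and set*
$$E_u=2u\ln K\;\frac{p^u}{\alpha}. \tag{3}$$

*(a) If $E\ge(1+\epsilon)E_u$, a learner running in time $n^{O(\ln n)}$ w.h.p. learns every odorant that binds at least $u$ receptors.*

*(b) If $E\le(1-\epsilon)E_u$, then, given $|A_j|=u$, every learner learns odorant $j$ with probability tending to 0. This holds even if the learner is told all the other signatures.*

The learner in (a) scans the sets of $u$ receptors. A true signature is fully active with an excess frequency $\alpha$ over a background $p^u$, and it must be picked out from about $K^u$ candidates. The background varies between candidates, so we first subtract the part explained by low-order correlations (SI Sec. 2).

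A cleverer learner might use the remaining receptors to identify the background odorants and explain away the accidents. Part (b) shows that this gains nothing. Even given the matrix and every other receptor's response, an accident almost always retains probability at least $(1-o(1))p^u$ (SI Sec. 3).

### C. Learning with many receptors

Above $N_R^*$, most of a mixture can be decoded if $S$ is known. The learner, however, starts with neither $S$ nor the mixtures. It can recover them together.

**Theorem 2.** *Assume (1) with $\mu h>1$.*

*(a) For every $\epsilon>0$ there is a constant $C=C(\epsilon,\theta,\lambda,\mu)$ such that, if $E\ge C\ln n$, a learner using exhaustive search w.h.p. learns at least $(1-\epsilon)n$ odorants.*

*(b) For every learner, the expected fraction of odorants learned is at most*
$$\frac{h-1/\mu+o(1)}{\lambda}\,\frac{E}{\ln K}+o(1). \tag{4}$$

The main step is to exclude an unrelated matrix $S'$ that also explains the responses. Suppose there were one, and delete a few odorants from a true mixture. The damage to the response would be spread thinly over the signatures of $S'$. Decoding with $S'$ would repair it, and decoding with $S$ would then restore the deleted odorants. A random mixture could thus be reconstructed from part of itself, which is exponentially unlikely (SI Sec. 4).

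Once the occurrences of an odorant have been located, the learner applies elimination in the other direction. Receptors that are often silent when the odorant is present do not bind it.

### D. Crossing the threshold

All but a vanishing fraction of signatures have size within $d^{2/3}$ of $d$. For these, $p^u=\alpha^{\mu\ln p\ln q+o(1)}$. Thus the number of exposures needed to learn any fixed fraction $0<f<1$ of the odorants is
$$E^*=\begin{cases}(N_L/K)^{\,1-\mu\ln p\,\ln q+o(1)}, & \mu h<1,\\[2pt] \Theta(\ln N_L), & \mu h>1.\end{cases} \tag{5}$$

The bounds $\ln(1/q)<p/q$ and $\ln(1/p)<q/p$ give
$$\frac{h}{\ln p\,\ln q}=\frac{p}{\ln(1/q)}+\frac{q}{\ln(1/p)}>1. \tag{6}$$
So the exponent in Eq. (5) falls linearly as receptors are added, but is still positive when $N_R$ reaches $N_R^*$. It then jumps to zero. When half the receptors are silent, the jump is $1-\ln2\approx0.31$.

If the mixtures are labeled with their components, order $\ln N_L$ exposures are necessary and sufficient for every $\mu$ (SI Sec. 5). Labels are therefore worth a power of $N_L$ below the threshold, and at most a constant factor above it.

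## III. Discussion

The false alarms of elimination are more than a defect of one decoder. Below $N_R^*$ they fix the cost of learning for every method. By Eq. (3), they also fix the order of learning: each additional receptor in a signature multiplies the required experience by about $p$.

Above $N_R^*$ this connection breaks. In the window $1/h<\mu<1/(\ln p\ln q)$, elimination with the true matrix still makes far more false alarms than true detections. Yet most of the matrix can be learned from logarithmically many unlabeled exposures.

For the values $N_L=10^4$, $K=10$, $s=0.05$ used in Ref. [1], Eq. (2) gives $N_R^*\approx100$. For the fly's sensitivity $s\approx0.14$, it gives about 120. These numbers lie between the receptor counts of flies and mammals. They are only indicative, since the theorems are asymptotic and assume independent, equally frequent odorants and noiseless responses.

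We have not treated $\mu h=1$, or found the best constant in Theorem 2(a). Nor do we know whether either learning threshold can be reached in polynomial time or by a neural circuit.

# Supplementary Information

Write $L=\ln(n/K)$, $\kappa=q/4$ and $\beta=\min(\theta,1-\theta)/3$, and note that $Kd=\lambda m$. Constants may depend on $\theta,\lambda,\mu$, and $n$ is always large. The symbol $\tilde O$ hides powers of $\ln n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. The binary entropy function, in nats, is $H_2$.

Lemmas 3 and 5 are quantitative variants of the known-matrix results [3–6], proved here in the forms we need. Matching a scan with a likelihood-ratio bound is a standard strategy in sparse detection [14].

## 1. Typical matrices and mixtures

**Lemma 1.** *There are constants $C_0$, $\delta>0$ and an integer $D\ge1$ such that w.h.p.:*

- *(M1) $|A_j|\le C_0d$ and $|A_j\cap A_l|\le D$ for all $j\ne l$.*
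- *(M2) Every set of at most $\delta m$ receptors meets fewer than $K$ signatures in $\kappa d$ or more receptors.*
- *(M3) Every receptor binds $(\lambda+O(n^{-\beta}))/\alpha$ odorants, and any two receptors share at most $n^{-\beta}/\alpha$ odorants.*

*Proof.* The size bound and (M3) follow from Chernoff bounds and a union bound. The intersection bound fails with probability at most $n^2(ms^2)^{D+1}$, which vanishes for large $D$. Property (M2) fails with probability at most $2^m\binom nK(e\delta/\kappa)^{\kappa dK}$. Since $\binom nK=e^{O(m)}$ and $dK=\lambda m$, this vanishes for small $\delta$. ∎

Call $X$ *typical* if $\big||X|-K\big|\le K^{2/3}$ and every $J\subseteq X$ with $y=|J|/|X|\ge(\ln n)^{-9}$ satisfies
$$\big|1-|R(J)|/m-q^y\big|\le y(\ln n)^{-1/3}. \tag{S1}$$
This property involves only the signatures of members of $X$.

**Lemma 2.** *$X$ is typical except with negligible probability.*

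*Proof.* The size condition is a Chernoff bound. Given it, $|R(J)|$ is binomial with mean $m(1-q^y)+O(ymK^{-1/3})=O(ym)$. Hence (S1) fails with probability $\exp[-\Omega(|J|(\ln n)^{1/3})]$. There are at most $(e/y)^{|J|}=\exp[O(|J|\ln\ln n)]$ subsets of that size. Sum over the sizes. ∎

Define $\Psi(a,b)=aH_2(b/a)$, which is uniformly continuous on $0\le b\le a\le1$. Fix $X$, its signatures, and another mixture $\tilde X$. Put $J=X\cap\tilde X$ and $a=1-|R(J)|/m$. The $am$ receptors outside $R(J)$ respond to $\tilde X$ independently with a common probability. Maximizing over that probability shows that, for any fixed response $V$ with $bm$ silent receptors and $b\le a$,
$$P\big(R(\tilde X)=V\big)\le e^{-m\Psi(a,b)}. \tag{S2}$$

We will also need
$$\Psi(q^y,q)\ge(1-y)h,\qquad 0\le y\le1. \tag{S3}$$
To see this, put $v=q^{1-y}$. For $y<1$,
$$\frac{\Psi(q^y,q)}{1-y}=\lambda q\left[1+\frac{-\ln(1-v)}{v}\cdot\frac{1-v}{-\ln v}\right].$$
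Both fractions in the bracket are positive and increase with $v$, and hence with $y$. The value at $y=0$ is $h$.

## 2. Scanning for signatures: Theorem 1(a)

Fix $S$ satisfying Lemma 1. By Eq. (6), $0<\mu\ln p\ln q<1$. Thus both $p^u$ and $\alpha/p^u$ are $n^{-\Omega(1)}$.

Let $r_i$ indicate that receptor $i$ is active, and put $M=\lceil2/\beta\rceil$. For a set $U$ of $u$ receptors, expand
$$\mathbf 1[U\subseteq R]=\sum_{V\subseteq U}p^{u-|V|}\prod_{i\in V}(r_i-p).$$
Let $F_U$ be the sum of the terms with $|V|>M(D+1)$. For every response,
$$F_U=\mathbf 1[U\subseteq R]+\tilde O(p^u). \tag{S4}$$
We claim that, uniformly in $U$, the averages over mixtures satisfy
$$\langle F_U\rangle=\alpha\Big[\max_jp^{|U\setminus A_j|}+o(1)\Big],\qquad \langle F_U^2\rangle=(1+o(1))p^u. \tag{S5}$$

Call an odorant *shared* if it binds at least two receptors of $U$, and *heavy* if it binds more than $D$. By (M3), the expected number of shared odorants present is $\tilde O(n^{-\beta})$. By (M1), there are at most $u^{D+1}$ heavy odorants.

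Condition on which shared odorants are present, and let $W\subseteq U$ be the receptors they activate. By (M3), the receptors in $U\setminus W$ are then independently active with probabilities $p+\tilde O(n^{-\beta})$. In particular, $U$ is fully active with conditional probability $(1+o(1))p^{u-|W|}$. There are three cases.

1. *At most $M$ shared odorants are present, and none is heavy.* Then $|W|\le MD$, so each term of $F_U$ contains more than $M$ receptors outside $W$. The conditional mean has absolute value at most $2^{MD}\sum_{t>M}\big(u\,\tilde O(n^{-\beta})\big)^t=o(\alpha)$.
2. *A heavy odorant $j$ is the only shared odorant present.* For each $j$ this has probability $(1-o(1))\alpha$. By (S4), the conditional mean is $(1+o(1))p^{|U\setminus A_j|}+\tilde O(p^u)$.
3. *More than $M$ shared odorants are present, or a heavy one occurs with another shared one.* This has probability $\tilde O(n^{-\beta M}+\alpha n^{-\beta})=o(\alpha)$, and $F_U$ is bounded.

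At most one signature contains more than $2u/3$ receptors of $U$. All other heavy odorants together contribute $\alpha\,\tilde O(p^{u/3})=o(\alpha)$ in case 2. This proves the formula for the mean.

For the second moment, mixtures with no shared odorant contribute $(1+o(1))p^u$ to $P(U\subseteq R)$. The rest of case 1 has probability $o(1)$ and bounded $|W|$, so it contributes $o(p^u)$. Cases 2 and 3 contribute $\tilde O(\alpha)=o(p^u)$. Together with (S4), this proves (S5).

Let $\bar F_U$ be the average over the $T$ responses. For fixed $x>0$, Bernstein's inequality gives
$$P\big(|\bar F_U-\langle F_U\rangle|\ge x\alpha\big)\le2\exp\left[-\frac{Tx^2\alpha^2}{(2+o(1))p^u}\right]\le2K^{-(1+\epsilon-o(1))x^2u}.$$
Choose $\tau\in(p,1)$ with $(1+\epsilon)\tau^2>1$, and accept $U$ if $\bar F_U\ge\tau\alpha$.

Sets with $\min_j|U\setminus A_j|\ge\sqrt u$ have mean $o(\alpha)$. There are at most $m^u=K^{(1+o(1))u}$ of them, so w.h.p. all are rejected. The other sets number at most $n2^{C_0d}(m+1)^{\sqrt u}=K^{o(u)}$. Their mean is $(1+o(1))\alpha$ if they lie inside a signature, and at most $(p+o(1))\alpha$ otherwise. Thus w.h.p. the accepted sets are exactly the $u$-subsets of signatures.

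Link two accepted sets if they share $u-1$ receptors. By (M1), taking the union within each connected component gives exactly the signatures of size at least $u$. The running time is $n^{O(\ln n)}$. ∎

## 3. No learner does better: Theorem 1(b)

Fix a set $U$ of $u$ receptors, and remove the target odorant. Let $\pi$ be the posterior law of a mixture, given the matrix rows and the responses outside $U$. Removing one odorant and $u$ receptors does not affect the estimates of Sec. 1. In the next lemma, $S$, $R$ and $m$ refer to this reduced system.

Call two mixtures a *bad pair* if either has fewer than $K-K^{2/3}$ members, or if they share more than $2K(\ln n)^{-9}$ members. Let $\zeta(\pi)$ be the probability that two independent draws from $\pi$ form a bad pair.

**Lemma 3.** *If $\mu h<1$, the expectation of $\zeta(\pi)$ is negligible.*

*Proof.* By Bayes' rule, we may take one draw to be the true mixture $X$ and the other to be a posterior draw $\tilde X$. Both have the prior as their marginal law, so the size condition fails with negligible probability.

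Write $Z(R)=P(R\mid S)$, and define the probability distribution $Q(R)=\big[(m+1)\binom m{|R|}\big]^{-1}$. Summing over responses gives
$$P\big(Z(R)<e^{-\sqrt K}Q(R)\big)\le e^{-\sqrt K}.$$
Outside this event,
$$\pi(\tilde X)\le e^{\sqrt K}\,P(\tilde X)\,\mathbf 1[R(\tilde X)=R]/Q(R). \tag{S6}$$

Condition on a typical $X$ and its signatures. Let $J=X\cap\tilde X$ have size $\ell=y|X|>2K(\ln n)^{-9}$. Put $a=1-|R(J)|/m$ and $b=1-|R|/m$. By (S2),
$$\frac{P(R(\tilde X)=R)}{Q(R)}\le(m+1)\,e^{m[\Psi(1,b)-\Psi(a,b)]}.$$
By (S1), $a=q^y+o(y)$ and $b=q+o(1)$. Hence, uniformly in $y$,
$$\Psi(1,b)-\Psi(a,b)=\int_a^1\ln\frac{x}{x-b}\,dx=h-\Psi(q^y,q)+o(y)\le y(h+o(1)).$$
For $y\le1/2$, the second equality holds because the interval has length $O(y)$ and the integrand is bounded and Lipschitz in $b$. For $y>1/2$ it follows from uniform continuity of $\Psi$. The last step is (S3).

The prior probability that $\tilde X\supseteq J$ is $e^{-\ell L}$. There are $e^{o(\ell L)}$ choices of $J$, and $ym=(\mu+o(1))\ell L$. The expected sum of the right side of (S6) over these $\tilde X$ is therefore at most
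$$(m+1)e^{\sqrt K}\sum_{\ell>2K(\ln n)^{-9}}e^{-\ell L(1-\mu h-o(1))},$$
which is negligible. ∎

Now restore the rows in $U$. Let $w$ be the probability that $U$ is fully active, given the matrix and the responses outside $U$, with the target odorant still removed.

**Lemma 4.** *If $\mu h<1$, then except with negligible probability,*
$$w\ge w_0:=\big(p-(\ln n)^{-2}\big)^u=(1-o(1))p^u .$$

*Proof.* Put $\sigma=(\ln n)^{-2}$. For any law $\pi'$ on mixtures and an independent random receptor, let $\nu$ be the $\pi'$-probability that this receptor is active. Draw $N=\lceil(\ln n)^6\rceil$ independent mixtures from $\pi'$, and let $\hat\nu$ be the fraction that activate it.

If no pair of them is bad, each contains $K(1-O((\ln n)^{-3}))$ or more odorants found in none of the others. These disjoint sets activate the random receptor independently, each with probability at least $p-o(\sigma)$. Hoeffding's inequality gives
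$$P(\hat\nu\le p-\sigma/2)\le N^2\zeta(\pi')+e^{-\Omega(\ln^2n)}.$$
On the other hand, given a receptor with $\nu<p-\sigma$, Hoeffding's inequality gives $\hat\nu\le p-\sigma/2$ with probability at least $1/2$. So
$$P(\nu<p-\sigma)\le2N^2\zeta(\pi')+e^{-\Omega(\ln^2n)}. \tag{S7}$$

By Lemma 3 and Markov's inequality, there is a negligible $\zeta_0$ with $P(\zeta(\pi)>\zeta_0)\le\zeta_0$. Reveal the rows in $U$ one at a time, each time conditioning the current law on the new receptor being active. Each new row is independent of the current law. As long as every step has had $\nu\ge p-\sigma$, the current law satisfies $\zeta\le\zeta_0/w_0^2$, which is negligible. By (S7), all $u$ steps have $\nu\ge p-\sigma$ except with negligible probability. The product of these $u$ values is $w$. ∎

*Proof of Theorem 1(b).* Let $P_U$ be the joint law of the other signatures and all $T$ responses when the target has signature $U$. Let $P_0$ be the law with the target removed, which does not depend on $U$. Responses outside $U$ have the same law under both. Since $T\le n^{O(1)}$, Lemma 4 shows that w.h.p. $w_t\ge w_0$ for every sample $t$.

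Condition on the other signatures and on responses outside $U$ with this property. The likelihood ratio of $P_U$ to $P_0$ is a product of independent factors
$$\Lambda_t=1-\alpha+\alpha\,\mathbf 1[U\subseteq R_t]/w_t .$$
Under $P_U$, the mean of $\ln\Lambda_t$ is the relative entropy of Bernoulli$(w_t+\alpha(1-w_t))$ with respect to Bernoulli$(w_t)$. By Taylor's theorem, this is at most $\alpha^2/[2w_0(1-\alpha)]$. The second moment of $\ln\Lambda_t$ is $O(\alpha^2/w_0)$, since $\alpha\le w_0$.

Thus $\sum_t\ln\Lambda_t$ has mean at most $(1-\epsilon+o(1))u\ln K$ and variance $O(u\ln K)$. By Chebyshev's inequality, w.h.p. $\prod_t\Lambda_t\le K^{(1-\epsilon/2)u}$. Hence
$$P_U(U\text{ is listed})\le o(1)+K^{(1-\epsilon/2)u}\,P_0(U\text{ is listed}).$$
Given its size, the target signature is uniformly distributed. Averaged over $U$, the last probability is at most $n/\binom mu=K^{-(1-o(1))u}$. The success probability therefore tends to 0. ∎

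## 4. Excluding other matrices: Theorem 2(a)

### Decoding a damaged response

Call an $m\times n$ binary matrix *regular* if it satisfies (M1) and (M2). A receptor is *private* to $j\in X$ if $j$ is the only member of $X$ that binds it. Put $\delta_2=\delta/(C_0\lambda)$, and let $\delta_1>0$ be a small constant. Call $X$ *clear* for a matrix if:

- (C1) $\big||X|-K\big|\le K^{2/3}$.
- (C2) All but at most $K/\ln n$ members have at least $2\kappa d$ private receptors.
- (C3) Every $\tilde X$ with $|\tilde X|\le K+K^{2/3}$ and $|R(\tilde X)\triangle R(X)|\le\delta_1m$ satisfies $|X\setminus\tilde X|\le\delta_2K$.

**Lemma 5.** *If $\mu h>1$ and $\delta_1$ is small enough, a random mixture is w.h.p. clear for the random matrix.*

*Proof.* Given (C1), the number of private receptors of a member is binomial with mean $(q+o(1))d$. It is below $2\kappa d=qd/2$ with probability $n^{-\Omega(1)}$. Markov's inequality gives (C2).

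For (C3), condition on a typical $X$ and its signatures. A violating $\tilde X$ has $J=X\cap\tilde X$ of size $y|X|$ with $1-y\ge\delta_2/2$. We have $1-|R(J)|/m=q^y+o(1)$ by (S1), using monotonicity of $R(J)$ for very small $y$.

At most $e^{mH_2(\delta_1)}$ responses lie within distance $\delta_1m$ of $R(X)$. By (S2), (S3) and uniform continuity, $\tilde X$ produces one of them with probability at most
$$\exp\{-m[(1-y)h-\omega-o(1)]\},$$
where $\omega\to0$ as $\delta_1\to0$. There are $e^{O(K)}$ sets $J$, and at most $e^{(1-y)KL+O(K)}$ choices of $\tilde X$ for each. Since $KL\le m/\mu$, the union bound vanishes once $\omega<\delta_2(h-1/\mu)/2$. ∎

**Lemma 6.** *Fix a regular matrix, a receptor set $W$ and $z\ge0$. At most $e^{O(K)}(n+1)^z$ clear mixtures $X$ satisfy both of the following:*

- *$W\subseteq R(X)$ and $|R(X)\setminus W|\le\delta_1m/2$;*
- *at most $z$ members $j$ of $X$ have $|A_j\setminus W|\ge\kappa d$.*

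*Proof.* Fix one such mixture $\tilde X$. By (C3), any other has $|X\setminus\tilde X|\le\delta_2K$. Specify $X\cap\tilde X$, in at most $4^K$ ways. This determines
$$W'=W\setminus R(X\cap\tilde X)\subseteq R(X\setminus\tilde X),$$
a set of size at most $\delta_2KC_0d=\delta m$.

Apart from at most $z+K/\ln n$ exceptions, each member of $X\setminus\tilde X$ has at least $\kappa d$ private receptors in $W$, and these lie in $W'$. By (M2), such members belong to a list of fewer than $K$ odorants determined by $W'$. Specify them in at most $2^K$ ways, and the exceptions in at most $(n+1)^{z+K/\ln n}$ ways. ∎

### Two explanations of one response

Let $S,S'$ be regular, with signatures $A_j,A'_l$. Call $j$ and $l$ *adjacent* if $|A_j\cap A'_l|\ge\kappa d/2$. Fix $0<\epsilon<1/20$.

Call $X$ *deceptive* if it is clear for $S$ and there is a mixture $X'$, clear for $S'$, with two properties. Its response under $S'$ is $R(X)$, and at least $\epsilon K$ members of $X$ are adjacent to no member of $X'$.

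**Lemma 7.** *There is $\eta=\eta(\epsilon)>0$ such that, for all regular $S,S'$, a random mixture is deceptive with probability at most $e^{-\eta m}$.*

*Proof.* Take a deceptive $X$ and its partner $X'$. Let $B\subseteq X$ be the members adjacent to no member of $X'$. Form $J\subseteq B$ by including each element independently with a small constant probability $\rho$, and put $W=R(X\setminus J)$.

Assign each receptor in $R(X)$ to one member of $X$ that binds it. It can be missing from $W$ only if that member is in $J$. Fix $l\in X'$, and let $a_j$ count the receptors of $A'_l$ assigned to $j\in B$. Then $a_j<\kappa d/2$ and $\sum_ja_j\le C_0d$.

If $|A'_l\setminus W|\ge\kappa d$, then $\sum_{j\in J}a_j\ge\kappa d$, and so
$$\sum_{j,j'\in J,\ j\ne j'}a_ja_{j'}\ge\kappa^2d^2/2 .$$
The left side has mean at most $(\rho C_0d)^2$. This event thus has probability at most $2(\rho C_0/\kappa)^2$.

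By Markov's inequality and concentration of $|J|$, we can fix a choice of $J$ such that
$$\rho\epsilon K/2\le|J|\le3\rho K$$
and at most $z=8(\rho C_0/\kappa)^2K$ members of $X'$ have $|A'_l\setminus W|\ge\kappa d$. For small $\rho$, we also have $|R(X)\setminus W|\le3\rho C_0\lambda m\le\delta_1m/2$.

Now consider the map $X\mapsto X_0=X\setminus J$. The set $X_0$ determines $W$. Lemma 6 for $S'$ leaves at most $e^{O(K)}(n+1)^z$ possibilities for $X'$, each of which determines $R(X)$. Lemma 6 for $S$, applied to this undamaged response, leaves $e^{O(K)}$ possibilities for $X$.

The prior probabilities satisfy $P(X)\le P(X_0)(2\alpha)^{\rho\epsilon K/2}$. Summing over $X_0$ gives
$$P(X\text{ is deceptive})\le\exp\big[O(K)+8(\rho C_0/\kappa)^2K\ln(n+1)-\rho\epsilon KL/2\big].$$
The second term is quadratic in $\rho$ and the third is linear. Since $L\sim(1-\theta)\ln n$, a small enough $\rho$ proves the lemma. ∎

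### The learner

Take $T=\lceil C\ln n/\alpha\rceil$, discarding any further samples. The learner has two steps.

1. Find a regular $S'$ such that at least $(1-\epsilon)T$ of the observed $R_t$ are responses, under $S'$, of clear mixtures $X'_t$. Put $X'_t=\emptyset$ for the other samples, and let $\mathcal T'_l=\{t:l\in X'_t\}$.
2. For each $l$, output the set of receptors that are silent in at most $qE/2$ samples of $\mathcal T'_l$.

By Lemmas 1 and 5 and Markov's inequality, w.h.p. $S$ satisfies (M1)–(M3) and all but $\epsilon T$ of the true mixtures $X_t$ are clear. Step 1 then has a solution. We show that every solution works.

First we take a union bound over hypotheses, as in Ref. [15]. There are at most $(m+1)^{C_0dn}=e^{O(n\ln^2n)}$ regular matrices $S'$. Given a regular $S$, Lemma 7 shows that for each $S'$, the probability of $\epsilon T$ or more deceptive samples is at most $2^Te^{-\epsilon\eta mT}$. Since $mT\ge C\mu nL\ln n$, for large $C$ w.h.p. no regular $S'$ has that many.

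Next let $\mathcal T_j=\{t:j\in X_t\}$ and $\Delta=\lceil4C_0/\kappa\rceil$. Fix an integer $k$ with $p^k\le\epsilon/(4\Delta)$. For large $C$, w.h.p. the following hold for all $j$:

- (i) $|\mathcal T_j|\le(1+\epsilon)E$.
- (ii) Each receptor outside $A_j$ is silent in at least $3qE/4$ samples of $\mathcal T_j$.
- (iii) Any $k$ receptors outside $A_j$ are jointly active in fewer than $\epsilon E/\Delta$ samples of $\mathcal T_j$.

Indeed, given a matrix satisfying (M3), these counts are binomial with means $E$, $(q+o(1))E$ and $(p^k+o(1))E$. Each of the $O(nm^k)$ conditions fails with probability at most $e^{-cE}$, where $c>0$ does not depend on $C$.

The rest of the argument is deterministic. At least $(1-3\epsilon)T$ samples are explained in step 1 and have a true mixture that is clear and not deceptive. Since $TK=nE$, at least $(1-5\epsilon)nE$ occurrences $(t,j)$, with $j\in X_t$, have an adjacent $l\in X'_t$.

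Each $j$ has fewer than $\Delta$ adjacent indices. Otherwise (M1) for $S'$ would give $|A_j|\ge\Delta\kappa d/2-\Delta^2D>C_0d$. Call an adjacent pair *strong* if $|\mathcal T_j\cap\mathcal T'_l|\ge\epsilon E/\Delta$. The other adjacent pairs account for at most $\epsilon nE$ occurrences, so strong pairs account for at least $(1-6\epsilon)nE$.

For a strong pair, $A'_l$ is fully active throughout $\mathcal T_j\cap\mathcal T'_l$. By (iii), $|A'_l\setminus A_j|<k$. So $A'_l$ meets every other true signature in fewer than $D+k<\kappa d/2$ receptors. Each $l$ thus lies in at most one strong pair, and there are at most $n$ strong pairs.

By (i), at least $(1-7\epsilon)n$ odorants $j$ lie in a strong pair. At most $7\epsilon n$ can therefore lie in more than one. Discarding these leaves a matching $\mathcal M$ with
$$|\mathcal M|\ge(1-14\epsilon)n,\qquad\sum_{(j,l)\in\mathcal M}|\mathcal T_j\cap\mathcal T'_l|\ge(1-14\epsilon)nE .$$
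Both $\sum_j|\mathcal T_j|$ and $\sum_l|\mathcal T'_l|$ are at most $(1+\epsilon)nE$. Hence
$$\sum_{(j,l)\in\mathcal M}|\mathcal T_j\triangle\mathcal T'_l|\le30\epsilon nE,$$
and all but $300\epsilon n/q$ pairs in $\mathcal M$ have $|\mathcal T_j\triangle\mathcal T'_l|\le qE/10$.

For such a pair, a receptor in $A_j$ is silent in at most $qE/10$ samples of $\mathcal T'_l$. By (ii), any other receptor is silent in at least $(3/4-1/10)qE>qE/2$ of them. Step 2 therefore returns exactly $A_j$. At most $(14+300/q)\epsilon n$ odorants are missed, and rescaling $\epsilon$ proves Theorem 2(a). ∎

## 5. Counting information: Theorem 2(b) and labeled mixtures

Each receptor has entropy $h+o(1)$, so $H(R)\le m(h+o(1))$. When $S$ is regular and $X$ is clear, Lemma 6 leaves $e^{O(K)}$ possibilities for $X$ given $S$ and $R$. The complementary event has probability $o(1)$. Since $-\ln P(X)\le|X|L+2K$, the Cauchy–Schwarz inequality shows that this event contributes $o(m)$ to the conditional entropy.

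Thus $H(X\mid S,R)=o(m)$, and $H(R\mid S)=H(X)-H(X\mid S,R)\ge KL-o(m)$. The responses are independent given $S$, so
$$I(S;R_1,\dots,R_T)\le Tm\,(h-1/\mu+o(1)). \tag{S8}$$

Let $f_j$ be the probability that $A_j$ is listed and $|A_j|\ge d-d^{2/3}$. If $A_j$ were independent of the list, this probability would be at most $ns^{d-d^{2/3}}=K^{-(1-o(1))d}$. Data processing gives
$$I(A_j;\text{list})\ge f_j(1-o(1))\,d\ln K-\ln2 .$$
The signatures are independent, so the sum of these informations is at most the left side of (S8). The average of the $f_j$ is the expected fraction learned, up to $o(1)$. Since $Tm/(nd)=E/\lambda$, Eq. (4) follows. ∎

If the mixtures are labeled, the same argument applies for every $\mu$, with $Tm(h+o(1))$ on the right of (S8). Order $\ln n$ exposures are then still necessary to learn a fixed positive fraction of the odorants. They also suffice, by the elimination rule for learning conjunctions [16]: property (ii), which holds for every $\mu$, gives $A_j=\bigcap_{t\in\mathcal T_j}R_t$ for all $j$.
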